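# STOCHASTIC APPROXIMATION WITH IRREGULAR GAINS: WHEN THE OPTIMAL ASYMPTOTIC RATE CAN BE RECOVERED FROM THE ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a root of $\bar g$ be sought by the recursion

$$X_{k+1}=X_k+a_k[\bar g(X_k)+\eta_k],$$

with nonrandom scalar gains. For smoothly varying gains and a restricted range of windows, Kushner and Yang showed that the normalized window sums of the iterates tend to a Wiener process with the optimal covariance. We treat a class of stable problems with dependent noise and a prescribed modulus of differentiability at the root. First, we find conditions on the gains and windows that are necessary and sufficient for this limit to hold throughout the class. Second, let the gains be merely within constant factors of a smoothly varying sequence, and let the noise satisfy a mixing and nondegeneracy condition. Plain averaging can then fail, but a correction computed from the iterates restores the limit under a single condition on the bias. Third, when the comparison sequence is monotone and the whole run is used, no estimator based on the iterates is optimal throughout the class without that condition.

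**Key words.** stochastic approximation, iterate averaging, gain sequences, invariance principle, asymptotic efficiency

**AMS subject classifications.** 62L20, 60F17, 62F12

## 1. Introduction.

We study the stochastic approximation (SA) in $\mathbb R^d$

$$X_{k+1}=X_k+a_ky_k,\qquad y_k=\bar g(X_k)+\eta_k,\qquad k\ge0,\tag{1.1}$$

where typically $y_k=g(X_k,\xi_k)$. The gains are nonrandom, with $0<a_k\le1$, $a_k\to0$, and $\sum a_k=\infty$. Let $\theta$ be the root of $\bar g$, $G$ the Jacobian there, and $R$ the long run covariance of the noise. The optimal covariance is $V=G^{-1}R(G')^{-1}$. For windows $J_n=\{m_n,\dots,m_n+q_n-1\}$, with $m_n\ge0$ and $q_n\to\infty$, put

$$M^n(t)=\frac1{\sqrt{q_n}}\sum_{i=m_n}^{m_n+[q_nt]-1}(X_i-\theta),\qquad 0\le t\le1.\tag{1.2}$$

That averaging attains $V$ was discovered by Ruppert [1] and by Polyak and Juditsky [2]. Kushner and Yang [3, Thm. 3.1] proved, for dependent and possibly state dependent noise, that $M^n(\cdot)$ tends to a Wiener process with covariance $Vt$. They took $m_n=n$, assumed a quadratic remainder for $\bar g$, and required

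$$a_k/a_{k+1}=1+o(a_k),\tag{1.3}$$

$$q_na_n\to\infty,\qquad q_na_n^{3/2}\to0,\qquad q_n=O(n).\tag{1.4}$$

Later work has widened the noise models. The central limit theorem of Fort [4] and the functional theorem of Li, Liang, and Zhang [5] treat the whole run, and both keep (1.3) together with $\sum a_k^2<\infty$. Condition (1.3) excludes restarts and stagewise reductions of the gain.

Some obstructions are also known. Lauand and Meyn [6] show that bias can spoil the rate for $a_k=k^{-\gamma}$, $\gamma<1/2$. An and Huo [7] give a threshold for how fast a preconditioner should stabilize. In [8], tail averaging with power law tuning is shown to be suboptimal on a problem whose Hessian is not Lipschitz. These results do not characterize the admissible gains, and they concern particular averages.

In §2 we replace (1.3) and (1.4) by conditions that are necessary and sufficient for the Wiener limit over the class (H1), (H2) defined there. The gains need not be monotone or regular, the windows are arbitrary, and $\bar g$ may have any modulus of differentiability at $\theta$.

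In §3 we ask which failures are the fault of the average and which are inherent in the data. For gains within constant factors of a sequence obeying (1.3), and under a further noise assumption (H3), irregularity of the gains can always be repaired. Excessive bias cannot. For example, let the remainder be quadratic, and suppose only that $k^\gamma a_k$, $k\geq1$, lies between two positive constants, where $0<\gamma<1$. If $\gamma>1/2$, a corrected average attains $V$ throughout the class. If $\gamma\le1/2$, no function of the iterates does so. The Appendix contains the moment bounds and a way to verify the noise assumption.

## 2. Necessary and sufficient conditions for the plain average.

Until Theorem 3.2 we translate so that $\theta=0$. The index $n$ is usually dropped from $J_n,m_n,q_n$. The letters $c,C$ denote positive constants, and $\Gamma$ denotes a random variable that is finite w.p.1. Their values may change. The symbol $\asymp$ means equality up to constant factors.

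Let $t_k=\sum_{j<k}a_j$ and $k_j=\min\{k:t_k\ge j\}$, and define the blocks $B_j=\{k_j,\dots,k_{j+1}-1\}$. For $\lambda>0$, put

$$\nu_k=\#\{i\in J:0<t_i-t_k\le1\},$$

$$w_k(\lambda)=a_k\sum_{i\in J,\,i>k}e^{-\lambda(t_i-t_k)},\qquad v_k(\lambda)=\sum_{j<k}a_j^2e^{-\lambda(t_k-t_j)}.$$

We have $\sum_{k<i}a_ke^{-\lambda(t_i-t_k)}\le1/\lambda$, and $e^{\lambda t_k}v_k(\lambda)$ increases with $k$. Hence $v_k(\lambda)\to0$ and

$$\sum_kw_k(\lambda)\le\frac q\lambda,\qquad \sum_{i\in J}v_i(\lambda)=\sum_ka_kw_k(\lambda),\qquad \sum_{k<i}a_ke^{-2\lambda(t_i-t_k)}v_k(\lambda)\le\frac{v_i(\lambda)}\lambda.\tag{2.1}$$

Fix a *modulus* $\rho$, that is, a nonnegative, concave, nondecreasing function on $[0,\infty)$ that is positive away from zero and satisfies $\rho(s)=o(\sqrt s)$ as $s\to0$. Note that $\rho(xs)\le(1+x)\rho(s)$. The case treated in [3] is $\rho(s)=s$.

*Assumption* H1. The eigenvalues of $G$ have negative real parts. There is a set $D$ such that, w.p.1, $X_k\in D$ for all large $k$. There is a $C^2$ function $\Phi$ on $\mathbb R^d$, with bounded Hessian and $\Phi(x)\asymp|x|^2$, such that for $x\in D$

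$$|\bar g(x)|\le C|x|,\qquad \Phi_x'(x)\bar g(x)\le-c|x|^2,\qquad |\bar g(x)-Gx|\le C\rho(|x|^2).$$

*Assumption* H2. The noise has the form $\eta_k=\zeta_k+r_k+s_k$, with the following properties.

(i) The variables $\max_l|\sum_{k<l}c_k\zeta_k|^2$ are uniformly integrable as $\{c_k\}$ ranges over the nonrandom, finitely supported real sequences with $\sum c_k^2\le1$.

(ii) The process $S^n(t)=q^{-1/2}\sum_{k=m}^{m+[qt]-1}\zeta_k$ converges weakly, in the Skorohod topology, to a Wiener process with covariance $Rt$.

(iii) $\|r_k\|_2\le\tilde a_k:=\sum_{l=0}^k\phi_la_{k-l}$, where $\phi_l\ge0$ and $\sum_{l\ge L}\phi_l=O(1/L)$. Also, $\sum|s_k|^2<\infty$ w.p.1.

**Comments on (H1) and (H2).** If $X_k\to0$ w.p.1, take $D$ to be a small ball and $\Phi$ quadratic. Then (H1) asks only for the stability of $G$ and the bound on the remainder. Property (i) extends to matrix coefficients, entry by entry. The term $r_k$ contains the error of a Poisson equation decomposition, as well as second order terms in the algorithm of the kind allowed in [9]. Exogenous and state dependent noise are discussed in the Appendix.

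The conditions on the gains and windows are as follows.

*Condition* G1. For each $\varepsilon>0$, $\#\{k\in J:|a_k\nu_k-1|>\varepsilon\}=o(q)$.

*Condition* G2. For each $\lambda>0$, $\displaystyle\lim_{K\to\infty}\limsup_n\frac1q\sum_kw_k(\lambda)^21\{w_k(\lambda)>K\}=0$.

*Condition* G3. For each $\lambda>0$, $\sum_kw_k(\lambda)[a_k+\rho(v_k(\lambda))]=o(\sqrt q)$.

Condition (G1) is a weak form of [3, (2.4)]. On most of the window, the gain must be nearly the reciprocal of the number of steps in one unit of interpolated time. Condition (G2) limits abrupt drops of the gain, and (G3) limits the bias.

**THEOREM 2.1.** *Fix the gains, the windows, and the modulus.*

(a) *If* (G1)–(G3) *hold, then for every SA satisfying* (H1) *and* (H2), $\sup_t|M^n(t)+G^{-1}S^n(t)|\to0$ *in probability. Hence* $M^n(\cdot)$ *converges weakly to a Wiener process with covariance* $Vt$.

(b) *Suppose that* $M^n(\cdot)$ *has this limit for every scalar SA satisfying* (H1) *and* (H2) *with independent* $N(0,1)$ *variables* $\zeta_k$. *Then* (G1)–(G3) *hold. If* $m_n=0$, *it is enough that* $M^n(1)\Rightarrow N(0,V)$ *for these SAs.*

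Define

$$\Pi(k,i)=\prod_{j=k}^{i-1}(I+a_jG),\qquad Y_i[z]=\sum_{k<i}\Pi(k+1,i)a_kz_k,$$

$$H_l=\sum_{i\in J,\,i\ge l}\Pi(l,i),\qquad W_k=a_kH_{k+1}.$$

By stability, $|\Pi(k,i)|\le Ce^{-2\mu(t_i-t_k)}$ for all small $\mu>0$. Therefore $|W_k|\le Cw_k(\mu)$. With $\delta_k=\bar g(X_k)-GX_k$,

$$X_i=Y_i[\zeta]+\Pi(0,i)X_0+Y_i[r]+Y_i[s+\delta].\tag{2.2}$$

**LEMMA 2.1.** *Assume* (H1) *and* (H2)(i), (iii). *For small* $\mu>0$ *and* $i\ge1$,

$$\|Y_i[r]\|_2\le Cv_i(\mu),\qquad |X_i|^2\le(\Gamma+\Xi_i)v_i(\mu),$$

*where the* $\Xi_i\ge0$ *are uniformly integrable.*

The proof is given in the Appendix.

The weights $W_k$ come from [2], where (2.3) below is derived from (1.3) for the whole run. The next lemma determines exactly when (2.3) holds.

**LEMMA 2.2.** *For any one stable matrix* $G$, *condition* (G1) *is equivalent to*

$$\sum_k|W_k+G^{-1}1_J(k)|=o(q).\tag{2.3}$$

*It implies that* $\sup_y\#\{i\in J:y\le t_i\le y+1\}=o(q)$.

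*Proof.* Let $u$ be the probability density equal to $1/(qa_i)$ on $[t_i,t_{i+1})$ for $i\in J$, and to zero elsewhere. We show that both conditions are equivalent to

$$\|u(\cdot+s)-u\|_1\to0\quad\text{for each }s.\tag{2.4}$$

This is the asymptotic invariance known in harmonic analysis as Reiter's condition. Write $\kappa\star u(t)=\int\kappa(s)u(t+s)ds$, and identify scalars with multiples of $I$.

For $k<i$, let $\kappa(k,i)$ be either $1\{t_i-t_k\le1\}$ or $-G\Pi(k+1,i)$. Correspondingly, let $\kappa(s)$ be $1_{(0,1]}(s)$ or $-Ge^{Gs}1\{s>0\}$. In both cases $\int\kappa=1$. Set $\kappa_i(s)=\kappa(k,i)$ if $t_i-s\in[t_k,t_{k+1})$ with $k<i$, and $\kappa_i(s)=0$ otherwise. By dominated convergence, $\kappa_i\to\kappa$ in $L^1$.

The function $F(t)=q^{-1}\sum_{i\in J}\kappa_i(t_i-t)$ satisfies

$$\|F-u\|_1=\frac1q\sum_k\Big|a_k\sum_{i\in J,\,i>k}\kappa(k,i)-1_J(k)\Big|,$$

$$\|F-\kappa\star u\|_1\le\frac1q\sum_{i\in J}\Big[\|\kappa_i-\kappa\|_1+\sup_{0\le y\le a_i}\|\kappa(\cdot+y)-\kappa\|_1\Big]\to0.$$

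Thus (2.3) says that $\|\kappa\star u-u\|_1\to0$ for the second kernel. Since $\sum_ka_k\nu_k\le q$, we have $\sum_k|a_k\nu_k-1_J(k)|\le2\sum_J(1-a_k\nu_k)^+$. So (G1) says the same for the first kernel. Both statements follow from (2.4), because

$$\|\kappa\star u-u\|_1\le\int|\kappa(s)|\,\|u(\cdot+s)-u\|_1ds.$$

Conversely, for the second kernel, $z=\kappa\star u$ solves $\dot z=G(u-z)$. Hence $\|u(\cdot+s)-u\|_1\le(2+|s||G|)\|z-u\|_1$, which gives (2.4).

For the first kernel, the convolution power $\kappa^{*j}$ is unimodal, with maximum $\varepsilon_j\to0$. For fixed $j$, $\|\kappa^{*j}\star u-u\|_1\le j\|\kappa\star u-u\|_1\to0$. Therefore

$$\limsup_n\|u(\cdot+s)-u\|_1\le2|s|\varepsilon_j,\qquad \limsup_n\sup_y\int_y^{y+2}u\le2\varepsilon_j.$$

Letting $j\to\infty$ gives (2.4) and the last assertion. □

*Proof of Theorem* 2.1. Parts 1–3 prove (a), and Parts 4 and 5 prove (b). In Parts 1–3, fix a small $\mu$ and write $w_k=w_k(\mu)$, $v_k=v_k(\mu)$.

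By the last assertion of Lemma 2.2, $\sup_kw_k/a_k=o(q)$. Hence $\sup_j\sum_{B_j}w_k=o(q)$. Splitting the sums at $w_k=K$ and using (G2) and (2.1), we get

$$\sup_j\sum_{B_j}w_k^2=o(q),\tag{2.5}$$

$$\sum_kw_k^2=O(q),\qquad \max_kw_k=o(\sqrt q).\tag{2.6}$$

Parts 1 and 2 use only (2.6) and (G3).

*Part* 1. *Reduction to a linear recursion.* We show that $\sum_J|X_i-Y_i[\zeta]|=o_P(\sqrt q)$, by bounding the terms of (2.2). First, $\sum_J|\Pi(0,i)|\le C(1+w_0/a_0)=o(\sqrt q)$. By Lemma 2.1, (2.1), and (G3),

$$E\sum_J|Y_i[r]|\le C\sum_ka_kw_k=o(\sqrt q).$$

Finally, $\sum_J|Y_i[s+\delta]|\le C\sum_kw_k(|s_k|+|\delta_k|)$. Any fixed number of terms of this sum contributes $o(\sqrt q)$. By the Schwarz inequality, $\sum_{k\ge L}w_k|s_k|\le C\sqrt q\,(\sum_{k\ge L}|s_k|^2)^{1/2}$, and the last factor is small for large $L$. For large $k$, Lemma 2.1 gives

$$|\delta_k|\le C(1+\Gamma+\Xi_k)\rho(v_k),\tag{2.7}$$

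so (G3) disposes of the remaining terms.

*Part* 2. *The end term.* For $m\le l\le m+q$, interchanging the sums gives

$$\sum_{i=m}^{l-1}Y_i[\zeta]=\sum_{k<l}W_k\zeta_k-H_lY_l[\zeta].\tag{2.8}$$

For regular gains, the last term is treated in [5]. Here we bound it block by block. Let $T_j=\max_{l\in B_j}|H_lY_l[\zeta]|$. For fixed $l$, $|H_l|\le C(1+w_l/a_l)=o(\sqrt q)$. We may therefore discard finitely many blocks and suppose that $a_k|G|\le1/2$ on the others. Then $\Pi(l,k_{j+1})^{-1}$ is bounded for $l\in B_j$, and

$$|H_lY_l[\zeta]|\le C\gamma_l\Big|\sum_{k<l}z_k\Big|,\qquad \gamma_l=\sum_{i\in J,\,i\ge l}e^{-\mu(t_i-j)},\quad z_k=\Pi(k+1,k_{j+1})a_k\zeta_k.$$

The $\gamma_l$ are nonincreasing. Summation by parts, as in the Hájek–Rényi inequality, yields

$$T_j\le C\max_{l\le k_{j+1}}\Big|\sum_{k<l}\gamma_{k+1}z_k\Big|.$$

Since $\gamma_{k+1}a_k=w_ke^{\mu(j-t_k)}$, the coefficient of $\zeta_k$ here has norm at most $Cw_ke^{-\mu(j-t_k)}$. Put

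$$\Lambda_j=\sum_{k<k_{j+1}}w_k^2e^{-2\mu(j-t_k)}.$$

By (H2)(i), the ratios $T_j^2/\Lambda_j$ are uniformly integrable over $j$ and $n$. By (2.6), $\sum_j\Lambda_j=O(q)$. Thus $\max_jT_j=O_P(\sqrt q)$. With (2.8), (H2)(i), and Part 1, this shows that

$$\sup_t|M^n(t)|=O_P(1).\tag{2.9}$$

*Part* 3. *The limit.* By (2.5), $\Lambda^*=\sup_j\Lambda_j=o(q)$. Hence

$$P\{\max_jT_j^2>\varepsilon q\}\le\sum_j\frac{\Lambda_j}{\varepsilon q}\,E\Big[\frac{T_j^2}{\Lambda_j};\ \frac{T_j^2}{\Lambda_j}>\frac{\varepsilon q}{\Lambda^*}\Big]\to0.$$

For $K\ge1$, Lemma 2.2 gives

$$\sum_k|W_k+G^{-1}1_J(k)|^2\le K\,o(q)+C\sum_kw_k^21\{w_k>K\}.$$

By (G2), the left side is $o(q)$. Then (H2)(i) lets us replace $W_k$ by $-G^{-1}1_J(k)$ in (2.8), with an error that is $o_P(\sqrt q)$ uniformly in $l$. This proves (a).

*Part* 4. *Necessity of* (G1) *and* (G2). Let $0<\lambda\le1/2$, $G=-\lambda$, and $X_0=0$. Start with the linear Gaussian SA $X_i=Y_i:=Y_i[\zeta]$, and write $\sigma_i^2=EY_i^2$. Since $\Pi(k,i)\ge e^{-2\lambda(t_i-t_k)}$,

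$$W_k\ge w_k(4\lambda),\qquad \sigma_k^2\ge v_k(4\lambda).\tag{2.10}$$

The process is Gaussian, so its weak convergence implies the convergence of its covariances.

We claim that $t_{m+[\varepsilon q]}-t_m\to\infty$ for each $\varepsilon\in(0,1]$. Suppose instead that this difference is at most $T$ along a subsequence. Let $Z_1$ be the sum of the $Y_i$ over $J'=[m,m+[\varepsilon q/2])$, and $Z_2$ the sum over $J''=[m+[\varepsilon q/2],m+[\varepsilon q])$. For $i\le l$, $EY_iY_l=\Pi(i,l)\sigma_i^2$. Since $|J''|\ge|J'|$,

$$EZ_1Z_2\ge e^{-2\lambda T}|J''|\sum_{J'}\sigma_i^2\ge\tfrac12e^{-2\lambda T}EZ_1^2.$$

The Wiener limit requires $EZ_1Z_2/q\to0$ and $EZ_1^2/q\to\varepsilon/(2\lambda^2)$. This contradiction proves the claim.

It follows that $H_m=o(q)$. When $m=0$, this holds without the claim. By telescoping,

$$\lambda\sum_{k\in J}W_k=q-H_m,\qquad \lambda\sum_{k<m}W_k\le H_m.$$

Also, $\lambda^2\sum_kW_k^2=\lambda^2qE[M^n(1)^2]=q+o(q)$. Expanding the square gives

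$$\sum_k(\lambda W_k-1_J(k))^2=o(q).\tag{2.11}$$

The Schwarz inequality on $J$ now yields (2.3), and hence (G1). If $\lambda W_k>2$, then $\lambda W_k\le2(\lambda W_k-1_J(k))$. So (2.10) and (2.11) give (G2) at $4\lambda$. Since $w_k(\cdot)$ and $v_k(\cdot)$ are nonincreasing, it suffices to have (G2) and (G3) for small arguments.

*Part* 5. *Necessity of* (G3). Add a term $e_k\ge0$ to the observation in the SA of Part 4, keeping (H1) and (H2). Then $X_k\ge Y_k$, and $M^n(1)$ increases by $\Delta_n=q^{-1/2}\sum W_ke_k\ge0$. The old and new values of $M^n(1)$ have the same limit law. The nonnegative difference of their arctangents therefore has mean tending to zero. By tightness, $\Delta_n\to0$ in probability.

The choice $e_k=r_k=a_k$ gives $\sum a_kw_k(4\lambda)=o(\sqrt q)$.

Next take $e_k=f(X_k)$, where $f(x)=\min\{\rho(x^2),\lambda|x|/2\}$. Here (H1) holds with $D=\mathbb R$ and $\Phi=x^2$. We have $e_k\ge f(\sigma_k)1\{Y_k\ge\sigma_k\}$, and each of these events has probability at least $p=P\{N(0,1)\ge1\}$. A weighted mean of their indicators exceeds $p/2$ with probability at least $p/2$. Hence $\Delta_n\to0$ forces $\sum W_kf(\sigma_k)=o(\sqrt q)$. The $\sigma_k$ are bounded, so $f(\sigma_k)\ge c\rho(\sigma_k^2)$. Now (2.10) gives (G3). □

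**Discussion of the theorem.**

(a) *Square summable gains.* Let $\rho(s)=s$ and $\sum a_k^2<\infty$. Then (G3) follows from (G1) and (G2). Indeed, $\sum a_kw_k(\lambda)=o(\sqrt q)$ by the argument used for $s_k$ in Part 1. Moreover, (2.1) gives $\sum w_k(2\lambda)v_k(2\lambda)\le\lambda^{-1}\sum a_kw_k(\lambda)$.

(b) *Gains of regular order.* Say that the gains have *regular order* if $a_k\asymp b_k$ for a sequence $\{b_k\}$ satisfying (1.3). Nothing is assumed about how $a_k/b_k$ oscillates. Since $\log(b_k/b_{k+1})=o(a_k)$, for each $\varepsilon>0$ we have $a_k/a_i\le C_\varepsilon e^{\varepsilon|t_i-t_k|}$. The same bound holds for $\rho(a_k)/\rho(a_i)$. Substitution into the definitions gives, for each $\lambda$,

$$w_k(\lambda)\le C,\qquad v_k(\lambda)\asymp a_k\ \ (k\ge1),\qquad \sum_kw_k(\lambda)\rho(a_k)\asymp\sum_{i\in J,\,i\ge1}\rho(a_i).\tag{2.12}$$

Thus (G2) and (2.6) hold automatically, and (G3) is equivalent to

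$$\sum_{k\in J}\rho(a_k)=o(\sqrt q).\tag{2.13}$$

If in addition $a_k/b_k\to1$, then (G1) is equivalent to $qa_m\to\infty$. To see this, note that $1/b_{k+1}-1/b_k\to0$, so that $1/b_k=1/b_m+o(q)$ uniformly on $J$. A unit of time starting at $t_k$ contains $(1+o(1))/b_k$ steps. If $qa_m\to\infty$, the last unit of the window contains $o(q)$ steps, and (G1) follows. Conversely, (G1) and Lemma 2.2 give $1/a_k=o(q)$ for some $k\in J$.

(c) *Two examples.* Let $\rho(s)=s$ and $J_n=\{0,\dots,n-1\}$. For large $k$, let $a_k$ be $k^{-\gamma}$ or $2k^{-\gamma}$ according as $[k^\beta]$ is even or odd, where $1/2<\gamma<1$ and $0<\beta\le1$. Condition (1.3) always fails, yet the average is optimal throughout the class exactly when $\beta+\gamma<1$.

Indeed, a phase lasts an interpolated time of order $k^{1-\beta-\gamma}$. If this tends to infinity, most indices are more than one unit from the next switch, and (G1) holds. Otherwise, a positive fraction of the indices with doubled gain have a positive fraction of the next unit at the lower gain. At those indices $a_k\nu_k\ge1+c$.

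Even monotone, square summable gains with $ka_k\to\infty$ can fail. Take $a_k=\min(k^{-0.6},n_j^{-0.9})$ for $n_j\le k<n_{j+1}=n_j^2$. For $n=2n_j$, about $n_j^{0.6}$ of the $w_k$ are of order $n_j^{0.3}$, which violates (G2).

(d) *The setting of* [3]. The noise conditions in [3] involve the gains, so a short argument is needed to cover them.

**COROLLARY 2.1.** *Under the other hypotheses of* [3, Thm. 3.1], *condition* (1.4) *can be replaced by* $q_na_n\to\infty$ *and* $\sum_{J_n}a_k=o(\sqrt{q_n})$, *with convergence on* $[0,1]$. *For nonincreasing gains, the second condition follows from* $q_na_n^2\to0$.

*Proof.* Let $E_k$ denote conditioning on the data before step $k$. We use the following facts from [3].

- The noise $\eta_k$ is bounded, $|\delta_k|\le C|X_k|^2$, and $E|X_k|^4=O(a_k^2)$ ((A3.2), (A3.3), and Lemma 3.1 there).
- There are adapted $p_k=O(a_k)$ with $E_kp_{k+1}-p_k+a_kE_k\eta_k=O(a_k^2)(1+|X_k|)$ ((3.9)–(3.11) there).
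- The interpolations of $X_k/\sqrt{a_k}$ converge weakly to the stationary solution of $dU=GU\,dt+R^{1/2}dw$ ((A2.1) there).

It follows that $X_k+p_k$ obeys (1.1) with mean field $Gx$ and noise $\zeta_k+r_k$. Here $\|r_k\|_2=O(a_k)$, and

$$\zeta_k=\eta_k-E_k\eta_k+(p_{k+1}-E_kp_{k+1})/a_k$$

is a bounded martingale difference. Summing the recursion and using (1.3),

$$\sqrt{a_l}\sum_{k=l}^{l+[t/a_l]}\zeta_k\Rightarrow U(t)-U(0)-\int_0^tGU\,ds=R^{1/2}w(t).$$

For martingales with uniformly bounded jumps, weak convergence entails that of the quadratic variations [10, Thm. VI.6.26 and Cor. VI.6.30]. Hence $a_l\sum_{k=l}^{l+[1/a_l]}\zeta_k\zeta_k'\to R$, in probability and, by boundedness, in the mean.

By (b), these blocks have length $o(q)$ within the window. Adding them gives $q^{-1}\sum_{k=m}^{m+[qt]-1}\zeta_k\zeta_k'\to Rt$ in the mean. The martingale invariance principle [11, Thm. 7.1.4] then gives (H2)(ii). Apply Theorem 2.1 and (b), and note that $\sum_J|p_k|=o(\sqrt q)$. □

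## 3. Recovering the optimal rate when the plain average fails.

For gains of regular order, there are two requirements, (G1) and (2.13). We show that the first can be removed by changing the estimator, and then turn to the second.

*Assumption* H3. Let $E_l$ denote conditioning on $\{\zeta_k,k<l\}$, and let $S=\sum_{k=l}^{l+L-1}C_k\zeta_k$, with nonrandom matrices $|C_k|\le1$. There is $c>0$ such that, uniformly in the $C_k$ as $l,L\to\infty$,

$$E|E_lS|^2=o(L),\qquad E_lSS'\ge c\sum C_kC_k'-\Theta I,$$

where $\Theta$ is a random variable with $E|\Theta|=o(L)$.

**Comment on (H3).** It holds for martingale differences whose conditional covariances are at least $cI$. Given (H2)(i), it also holds for a stationary, strongly mixing sequence with spectral density at least $cI$. In that case, discard the first $[\sqrt L]$ terms and truncate, so that $E_l$ can be replaced by $E$.

**The corrected average.** Let $a_k\asymp b_k$ as in (b), and put $\beta_j^2=b_{k_j}$. Let $A_j$ and $D_j$ be the means of $X_k$ and $y_k$ over $B_j$, with weights proportional to $a_k$. With $N=[t_{m+q}]$, define

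$$P_N=\frac1N\sum_{j=2}^{N-1}\frac{(D_j-D_{j-1})D_{j-2}'}{\beta_j^2},\qquad Q_N=\frac1N\sum_{j=2}^{N-1}\frac{(A_j-A_{j-1})D_{j-2}'}{\beta_j^2}.$$

Let $K_n=Q_NP_N^{-1}$, with $K_n=0$ if $P_N$ is singular. Define $\hat M^n(\cdot)$ by (1.2), with $X_i$ replaced by

$$X_i-K_ny_i.\tag{3.1}$$

Since $y_i=(X_{i+1}-X_i)/a_i$, this uses only $X_0,\dots,X_{m+q}$. It requires no knowledge of $\theta$, $G$, or $R$. The form (3.1) is that of the least squares root estimate, studied for SA by Lai and Robbins [12]. Because the noise here is dependent, the slope is estimated with the lagged block mean $D_{j-2}$ as an instrumental variable.

**THEOREM 3.1.** *Let the gains have regular order, and assume* (H1)–(H3). *If the windows satisfy* (2.13), *then* $\hat M^n(\cdot)$ *converges weakly to a Wiener process with covariance* $Vt$.

*Proof. Part* 1. *It suffices that* $K_n\to G^{-1}$ *in probability.* With $e_k=r_k+s_k+\delta_k$,

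$$X_k-G^{-1}y_k=-G^{-1}(\zeta_k+e_k).\tag{3.2}$$

By (A.1) of the Appendix and (2.12), $\|r_k\|_2=O(a_k)$. Together with (2.7), (2.13), and the square summability of $s_k$, this gives $\sum_J|e_k|=o_P(\sqrt q)$. So the normalized partial sums of (3.2) have the desired limit.

By (b), the bound (2.9) holds without (G1). The partial sums of $y_k=GX_k+\zeta_k+e_k$ over the window are therefore uniformly $O_P(\sqrt q)$. Thus $G^{-1}$ can be replaced on the left of (3.2) by any consistent estimate.

*Part* 2. *Linearization on the blocks.* Write $x_j\simeq z_j$ if $N^{-1}\sum_{j<N}|x_j-z_j|^2\to0$ in probability. We first show that

$$\beta_j^{-1}\sum_{B_j}a_k|e_k|\simeq0.\tag{3.3}$$

On $B_j$ we have $a_k\asymp\beta_j^2$. By the Schwarz inequality, it suffices that $\sum_{k<k_N}|e_k|^2=o_P(N)$. Since $\sum_{k<k_N}a_k\le N+1$, this is clear for $r_k$ and $s_k$.

Let $h(x)=C\min(x,\rho(x)^2)$. For large $k$, Lemma 2.1 gives $|\delta_k|^2\le h(2\Gamma v_k)+h(2\Xi_kv_k)$. The first term is $o(a_k)$ w.p.1. The second has mean $o(a_k)$, by uniform integrability. This proves (3.3).

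Put $U_j=Y_{k_j}[\zeta]/\beta_j$ and

$$\epsilon_j=\beta_{j+1}^{-1}\sum_{B_j}\Pi(k+1,k_{j+1})a_k\zeta_k,\qquad \tilde\epsilon_j=\beta_j^{-1}\sum_{B_j}a_k\zeta_k.$$

By (H2)(i) and (2.12), the squares of these three sequences are uniformly integrable. Since $\beta_{j+1}/\beta_j\to1$, we have $U_{j+1}=F_jU_j+\epsilon_j$, with nonrandom $F_j\to F=e^G$.

The sequence $X_{k_j}/\beta_j$ obeys the same recursion, with an extra input bounded by a multiple of (3.3). The spectral radius of $F$ is less than one, so $X_{k_j}/\beta_j\simeq U_j$. As $\sum_{B_j}a_k\to1$, we obtain

$$D_j/\beta_j\simeq U_{j+1}-U_j,\qquad (D_j-GA_j)/\beta_j\simeq\tilde\epsilon_j.\tag{3.4}$$

*Part* 3. *Consistency.* The block $B_j$ has of the order of $\beta_j^{-2}$ indices. For large $j$, the matrices $\Pi(k+1,k_{j+1})$, $k\in B_j$, have bounded inverses. By (H3), $E_{k_j}\epsilon_j$ and $E_{k_j}\tilde\epsilon_j$ therefore tend to zero in mean square, and

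$$E_{k_j}U_{j+1}U_{j+1}'\ge E_{k_j}\epsilon_j\epsilon_j'-(E_{k_j}\epsilon_j)(E_{k_j}\epsilon_j)'\ge(c-\Theta_j)I,\qquad E|\Theta_j|\to0.$$

Averages of uniformly integrable martingale differences tend to zero in the mean. Hence, for each $l\ge0$, the averages over $j$ of $\epsilon_jU_{j-l}'$ and $\tilde\epsilon_jU_{j-l}'$ tend to zero in probability. For the same reason, $\Sigma_N=N^{-1}\sum_{j<N}U_jU_j'$ is at least $cI/2$ with probability tending to one.

By induction on $l$, the average of $U_{j+l}U_j'$ equals $F^l\Sigma_N+o_P(1)$. Now (3.4) gives

$$P_N=\frac1N\sum_j(U_{j+1}-2U_j+U_{j-1})(U_{j-1}-U_{j-2})'+o_P(1)=(I-F)^3\Sigma_N+o_P(1),$$

$$P_N-GQ_N=\frac1N\sum_j(\tilde\epsilon_j-\tilde\epsilon_{j-1})(U_{j-1}-U_{j-2})'+o_P(1)=o_P(1).$$

Thus $P_N^{-1}=O_P(1)$, and $K_n\to G^{-1}$ in probability. □

**A limit on all estimators.** The root is now unknown, and an *estimator* is any sequence of Borel functions $\hat\theta_n(X_0,\dots,X_n)$. The next theorem produces a single problem, not depending on $n$, on which a given estimator fails. The gains need not have regular order. Put $\underline a_n=\min_{k\le n}a_k$.

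**THEOREM 3.2.** *Let* $d=1$ *and* $X_0=0$, *and let the* $\eta_k$ *be independent* $N(0,1)$ *variables. Suppose that* $\sup_nn\underline a_n=\infty$. *For every estimator there is a function* $\bar g\in C^1(\mathbb R)$, *with* $-5/16\le\bar g_x\le-3/16$ *and root* $\theta$, *such that* $\sqrt n(\hat\theta_n-\theta)$ *does not converge in law to* $N(0,V)$. *If* $\limsup_n\sqrt n\,\rho(\underline a_n)>0$, *then* $\bar g$ *can also be chosen to satisfy* (H1) *at* $\theta$ *with modulus* $\rho$.

The last hypothesis implies that $\sup_nn\underline a_n=\infty$, since $\rho(s)=o(\sqrt s)$. The proof hides one random bit at each of a sequence of scales. This is a standard device for individual lower bounds in regression [13, Chap. 3].

*Proof. Part* 1. *The iterates are spread out.* Suppose that $-1/2\le\bar g_x\le0$. For $i<k$,

$$\partial X_k/\partial\eta_i\ge z_i:=a_ie^{-(t_k-t_i)}.$$

For $1\le k\le n$, $|z|^2=v_k(2)\ge c_0^2\underline a_n$, where $c_0>0$ depends only on $a_0$. Condition on the component of $(\eta_0,\dots,\eta_{k-1})$ orthogonal to $z$. Then $X_k$ is a function of one standard normal variable, with derivative at least $|z|$. Hence, for all $x$ and $\ell>0$,

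$$P\{|X_k-x|\le2\ell\}\le\frac{4\ell}{c_0\sqrt{\underline a_n}}.\tag{3.5}$$

*Part* 2. *A family of problems.* Set $h_j=n_j^{-1/2}$ and $\ell_j=c_0\sqrt{\underline a_{n_j}}/8$. Choose the $n_j$, $j\ge1$, so that $h_{j+1}\le2^{-j}h_j$ and $h_j\le2^{-j-3}\ell_j$. Under the last hypothesis of the theorem, also arrange that $h_j\le C\rho(\underline a_{n_j})$.

Let $\psi$ be a $C^1$ function with values in $[0,1]$, equal to one on $[-1,1]$ and to zero off $[-2,2]$, with derivative at most $2$ in absolute value. For $\alpha\in\{0,1\}^{\mathbb N}$, put $\theta_j=\sum_{i\le j}\alpha_ih_i$, $\theta=\lim\theta_j$, and

$$\bar g^\alpha(x)=-\frac14\Big[x-\sum_j\alpha_jh_j\,\psi\Big(\frac{x-\theta_{j-1}}{\ell_j}\Big)\Big].$$

The differentiated series converges uniformly and is bounded by $1/4$. This gives the stated bounds on the derivative.

Since $|\theta-\theta_{j-1}|\le2h_j\le\ell_j/2$, the $j$th value of $\psi$ is one when $|x-\theta|\le\ell_j/2$. Thus $\theta$ is the root, $G=-1/4$, and $V=16$. If $j$ is the first index with $\ell_j<2|x-\theta|$, then $|\bar g^\alpha(x)-G(x-\theta)|\le h_j/2$. Under the last hypothesis, this is at most $C\rho(|x-\theta|^2)$, so (H1) holds.

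*Part* 3. *An entropy bound.* Let $\alpha$ and $\tilde\alpha$ differ only in the $j$th place. Then

$$|\bar g^\alpha(x)-\bar g^{\tilde\alpha}(x)|\le\tfrac14h_j\big[1\{|x-\theta_{j-1}|\le2\ell_j\}+2^{1-j}\big].$$

By (3.5), the relative entropy of the two laws of $(X_0,\dots,X_{n_j})$ is

$$\frac12\sum_{k<n_j}E^\alpha[\bar g^\alpha(X_k)-\bar g^{\tilde\alpha}(X_k)]^2\le\frac1{64}+o(1),\tag{3.6}$$

uniformly in $\alpha$.

Suppose that $\sqrt n(\hat\theta_n-\theta)\Rightarrow N(0,16)$ for every $\alpha$. Let the $\alpha_i$ be independent fair bits. Let $\pi_j^0$ and $\pi_j^1$ be the laws, given $\alpha_j=0$ and $\alpha_j=1$, of

$$\sqrt{n_j}(\hat\theta_{n_j}-\theta_{j-1})=\sqrt{n_j}(\hat\theta_{n_j}-\theta)+\alpha_j+O(2^{-j}).$$

Conditioning on $\alpha_j$ at most doubles the density of the law of $\alpha$. So bounded convergence gives $\pi_j^0\Rightarrow N(0,16)$ and $\pi_j^1\Rightarrow N(1,16)$.

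Relative entropy is jointly convex, and it does not increase under a measurable map. Since $\theta_{j-1}$ does not involve $\alpha_j$, the bound (3.6) holds for the pair $\pi_j^0,\pi_j^1$. Relative entropy is also lower semicontinuous under weak convergence, and for the two limits it equals $1/32$. This is a contradiction. □

**COROLLARY 3.1.** *Let* $a_k\asymp b_k$, *where* $\{b_k\}$ *is nonincreasing and satisfies* (1.3), *and let* $J_n=\{0,\dots,n-1\}$. *There is an estimator with* $\sqrt n(\hat\theta_n-\theta)\Rightarrow N(0,V)$ *for every SA satisfying* (H1)–(H3) *at some root* $\theta$ *if and only if*

$$\sqrt n\,\rho(a_n)\to0.$$

*In that case,* $n^{-1}\sum_{i<n}(X_i-K_ny_i)$ *is such an estimator.*

*Proof.* The condition implies (2.13), and $K_n$ is unchanged by translation of the iterates. So Theorem 3.1 applies. Conversely, $\underline a_n\asymp a_n$, and independent normal noise satisfies (H2) and (H3). If the condition fails, Theorem 3.2 applies. □

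## Appendix.

*Proof of Lemma* 2.1. *Part* 1. *The term* $r_k$. Write $v_k=v_k(\mu)$. Let $L$ be the least $l\le k$ with $t_k-t_{k-l}>1$, if there is one. Then $t_k-t_{k-L}\le2$, and the Schwarz inequality gives $1\le L\sum_{j=k-L}^{k-1}a_j^2\le CLv_k$. Since $\sum_{l\ge L}\phi_l\le C/L$,

$$\tilde a_k\le\sum_{l:\,t_k-t_{k-l}\le1}\phi_la_{k-l}+Cv_k.\tag{A.1}$$

Insert this in $\|Y_i[r]\|_2\le C\sum_{k<i}a_k\tilde a_ke^{-2\mu(t_i-t_k)}$. By (2.1), the term $Cv_k$ contributes $O(v_i)$. In the other terms, use $a_ka_{k-l}\le a_k^2+a_{k-l}^2$ and $t_k-t_{k-l}\le1$. They contribute at most $Cv_i\sum\phi_l$. This proves the first bound.

*Part* 2. *The iterates.* By (H2)(i), the ratios $|Y_k[\zeta]|^2/v_k$ are uniformly integrable. By Part 1, $|Y_k[r]|^2/v_k\to0$ in the mean. Also, $|Y_k[s]|^2\le Cv_k\sum|s_j|^2$. So $Y_k=Y_k[\eta]$ satisfies $|Y_k|^2\le(\Gamma+\Xi_k^0)v_k$, with $\Xi_k^0$ uniformly integrable.

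Put $Z_k=X_k-Y_k$, so that $Z_{k+1}=Z_k+a_k[\bar g(X_k)-GY_k]$. The gradient $\Phi_x$ is Lipschitz and vanishes at zero. For $X_k\in D$, it follows that

$$\Phi_x'(Z_k)[\bar g(X_k)-GY_k]\le-c|X_k|^2+C|Y_k|(|X_k|+|Z_k|)\le-c|Z_k|^2+C|Y_k|^2,$$

with new constants in the last expression. For small $\mu$ and all large $k$, Taylor's formula then gives

$$\Phi(Z_{k+1})\le(1-2\mu a_k)\Phi(Z_k)+Ca_k|Y_k|^2.$$

Hence

$$|Z_i|^2\le\Gamma e^{-2\mu t_i}+C\sum_{k<i}a_ke^{-2\mu(t_i-t_k)}|Y_k|^2.$$

For $i\ge1$, $e^{-\mu t_i}\le v_i/a_0^2$. By (2.1), $|X_i|^2/v_i$ is therefore at most $\Gamma$ plus a nonnegative combination of the $\Xi_k^0$ with nonrandom weights of bounded sum. Such combinations are uniformly integrable. □

**Verification of (H2) for dependent noise.** Let $X_k\to0$ w.p.1, let $D$ be a ball about zero on which $\bar g$ is bounded, and put $\chi_k=1\{X_k\in D\}$. Let $E_k$ denote conditioning on $\mathcal F_k$, where $\{\mathcal F_k\}$ is a filtration such that $X_k$ and $\eta_{k-1}$ are $\mathcal F_k$-measurable. Assume that $\sup_k\|\chi_k\eta_k\|_4<\infty$.

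Suppose that there are $\mathcal F_k$-measurable random functions $p_{k,j}$ on $D$, $j\ge k$, such that on $\{X_k\in D\}$

$$E_k\eta_k=p_{k,k}(X_k),\qquad E_kp_{k+1,j}(X_k)=p_{k,j}(X_k)\quad(j>k).$$

Suppose also that $\|\sup_D|p_{k,j}|+\operatorname{Lip}(p_{k,j})\|_4\le\phi_{j-k}$, where $\sum_{l\ge L}\phi_l=O(1/L)$. For exogenous or state dependent noise, $p_{k,j}(x)$ is the forecast at time $k$ of $g(x,\xi_j)-\bar g(x)$ with the state held at $x$, as in [3]. We show that (H2)(i) and (iii) hold, whatever the gains.

We decompose by lags, following McLeish [14]. Put

$$d_{j,j}=\chi_j[\eta_j-p_{j,j}(X_j)],\qquad d_{k,j}=\chi_k[p_{k+1,j}(X_k)-p_{k,j}(X_k)]\quad(k<j),$$

$$\zeta_j=\sum_{k\le j}d_{k,j},\qquad r_j=\sum_{k<j}\chi_k\chi_{k+1}[p_{k+1,j}(X_{k+1})-p_{k+1,j}(X_k)].$$

Telescope $\chi_kp_{k,j}(X_k)$ in $k$. The remainder $s_j$ consists of $(1-\chi_j)\eta_j$, of $\chi_0p_{0,j}(X_0)$, and of one term bounded by $\sup_D|p_{k+1,j}|$ for each $k<j$ with $\chi_k\ne\chi_{k+1}$. There are finitely many such $k$ in all, so $\sum|s_j|<\infty$ w.p.1. Hölder's inequality gives $\|r_j\|_2\le C\sum_{k<j}\phi_{j-k-1}a_k$. This proves (iii).

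For each lag $l$, the $d_{j-l,j}$ are martingale differences in $j$. Their $L^4$ norms are at most $\phi_l^*$, where $\sum\phi_l^*<\infty$. The inequalities of Doob and Burkholder, summed over $l$, give

$$\Big\|\max_i\Big|\sum_{j<i}c_j\zeta_j\Big|\Big\|_4\le C\Big(\sum c_j^2\Big)^{1/2}.$$

This proves (i).

Finally, the variables $\bar d_k=\sum_{j\ge k}d_{k,j}$ are martingale differences bounded in $L^4$. The contributions of lag $l$ to the window partial sums of $\zeta$ and of $\bar d$ differ by at most $2l$ terms. The maximal difference has $L^4$ norm at most $C\phi_l^*\min(lq^{1/4},\sqrt q)$, and the sum of these bounds over $l$ is $o(\sqrt q)$. By the martingale invariance principle, (ii) thus holds for all windows, provided that the averages of $E_k\bar d_k\bar d_k'$ over intervals of length tending to infinity converge in probability to $R$.
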